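# When Advertising Budgets Arrive Gradually: Incremental Advertising and Assortment Optimization Under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint advertising and assortment optimization has been studied for a budget that is known in advance. A retailer whose budget is released gradually faces a different problem, because it can change its assortment but cannot take back money already spent. We ask how well one spending schedule can perform at all budgets simultaneously, under the multinomial logit model with known parameters and a concave advertising response. For unconstrained assortments, we show that some schedule earns at least 4/5 of the optimal revenue at every budget. No guarantee above $(33+\sqrt{193})/56\approx0.8374$ is possible, even for a linear response. We also determine the worst-case budget overhead needed to match the optimal revenue. It is exactly $e$ for unconstrained assortments and exactly 4 under a cardinality constraint. If products are displayed sequentially, with at least as many stages as products, one schedule is optimal at every budget.

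**Keywords:** budget allocation · incremental optimization · assortment optimization

## 1 Introduction

A retailer can influence demand through the products it displays and through the products it advertises. Wang, Wang, and Tang [12] combined these decisions in the joint advertising and assortment optimization problem (JAAOP). Consumers follow a multinomial logit (MNL) model, and advertising raises the preference weight of a product. Their results include two structural facts. Advertising shrinks the optimal unconstrained assortment, and under a linear response the whole budget can be given to a single product.

Which product that is depends on the budget. A small budget may be best spent on a low-revenue product that responds strongly to advertising. A larger budget goes to a high-revenue product, and the first product may then leave the assortment altogether. This causes no difficulty when the budget is known. Budgets, however, are often approved in installments and can be stopped at any time. Early spending may then have gone to products that the retailer no longer wants to display.

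In this paper, we study the *incremental JAAOP*. The retailer knows the product parameters but not the final budget. It commits to a schedule in which the cumulative spending on each product never decreases, and it re-optimizes the assortment as spending grows. At every budget, we compare the schedule with the best plan designed for that budget.

### 1.1 Summary of Contributions

All results assume a concave, nondecreasing response to cumulative spending.

- For unconstrained assortments, we prove that some schedule earns at least 4/5 of the optimal revenue at every budget (Theorem 1). It is given by an explicit recursion when the response is strictly concave and sublinear, and by a limit of such schedules otherwise. In contrast, following the highest marginal revenue can earn only an $O(1/n)$ fraction with $n$ products.
- We show that the constant 4/5 cannot be raised above $(33+\sqrt{193})/56<0.8374$ (Theorem 2). The exact constant remains open.
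- We determine the worst-case factor by which a schedule must overspend to match the optimal revenue. It is $e$ without a cardinality constraint and 4 for every cardinality bound $K\ge1$ (Theorems 3 and 4).
- In Appendix A, we show that nothing is lost under an unconstrained sequential display with at least $n$ stages. The same schedule has guarantee 1/2 for any number of stages. This matches the guarantee in [12], which requires both the budget and the number of stages as input.

## 2 Literature Review

Our model comes from assortment optimization. Revenue-ordered assortments are optimal under the MNL model [11], and the optimal revenue is their threshold [10]. The JAAOP was introduced in [12], and discrete marketing decisions were studied in [9]. Berbeglia et al. [1] allow the seller to reduce utilities instead. These works choose a single plan, and we know of no earlier study of nested advertising plans in this model. Our extension uses the sequential model of Gao et al. [7] and the clairvoyant revenue of Gallego and Berbeglia [6].

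Another related problem is incremental maximization. For accountable set functions, Bernstein et al. [2] obtained the guarantee $1/2.618$, and Disser et al. [5] showed that $1/2.246$ cannot be exceeded. For submodular functions, Bienkowski et al. [3] recently improved the greedy guarantee to $1/1.373\approx0.728$. These results do not yield Theorem 1, whose constant is larger. Our objective is also not submodular: advertising one product can push a second out of the assortment and thereby raise the return on a third.

Finally, our overhead bounds build on online bidding, whose optimal deterministic and randomized ratios are 4 and $e$; see Chrobak et al. [4]. We use the doubling schedules described there, their averaging of a randomized solution, and their lower-bound arguments. Our contribution in that part is to embed bidding in the MNL model and to identify when averaging is possible. The choice between cheap temporary options and expensive lasting ones also resembles multislope ski rental [8].

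## 3 Preliminaries and Problem Formulation

### 3.1 MNL Model with Advertising

There are $n$ products with revenues $0<r_1\le\dots\le r_n$. Note that we index them in increasing order. Product $i$ has initial weight $v_i>0$ and advertising effectiveness $c_i>0$. An advertising strategy $\mathbf x\ge0$ costs $|\mathbf x|=\sum_i x_i$ and gives product $i$ the weight
$$u_i(\mathbf x)=v_i\,g(c_ix_i).$$

**Assumption 1.** *The function $g$ is continuous, concave, and nondecreasing, and $g(0)=1$.*

We call $g$ *saturating* if it is also strictly concave and $g(y)/y\to0$ as $y\to\infty$. All three functions in the experiments of [12] are saturating.

For a cardinality bound $K$, define
$$F_K(\mathbf x)=\max_{|S|\le K}\frac{\sum_{i\in S}r_iu_i(\mathbf x)}{1+\sum_{i\in S}u_i(\mathbf x)},\qquad \mathrm{OPT}_K(B)=\max_{|\mathbf x|\le B}F_K(\mathbf x).$$
We drop the subscript when $K=n$. The following threshold characterization is standard; see [10].

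**Lemma 1.** *For $z>0$, the number $F_K(\mathbf x)-z$ has the same sign as*
$$\max_{|S|\le K}\sum_{i\in S}(r_i-z)^+u_i(\mathbf x)-z.$$
*In particular, $F_K$ is nondecreasing, and the sets $\{\mathbf x:F(\mathbf x)\ge z\}$ are convex.*

### 3.2 Incremental Advertising and Assortment Optimization

**Definition 1.** *A schedule is a coordinatewise nondecreasing map $B\mapsto\mathbf x(B)\ge0$ with $|\mathbf x(B)|=B$ for all $B\ge0$. It has **revenue ratio** $\rho$ if*
$$F_K(\mathbf x(B))\ge\rho\,\mathrm{OPT}_K(B)\quad\text{for all }B.$$
*It has **overhead** $\gamma$ if*
$$F_K(\mathbf x(\gamma B))\ge\mathrm{OPT}_K(B)\quad\text{for all }B.$$

Both guarantees survive passage to a limit.

**Lemma 2.** *Suppose that continuous revenue functions $F^\varepsilon$ converge to $F^0$ uniformly on bounded sets. If each $F^\varepsilon$ admits a schedule with revenue ratio $\rho$ (or overhead $\gamma$), then so does $F^0$.*

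We use Lemma 2 in two ways. First, every $g$ is a limit of the saturating functions
$$g_\varepsilon(y)=g\big((1-e^{-\varepsilon y})/\varepsilon\big)+\varepsilon(1-e^{-y}).$$
Second, call an instance *linear* if $u_i=v_i+x_i/\kappa_i$, with $v_i\ge0$ and $\kappa_i\in(0,\infty]$. It is a limit of instances with $g(y)=1+y$ and positive $v_i,c_i$. An impossibility result for a linear instance therefore holds for such an instance as well.

*Example 1.* Consider the linear instance with $\mathbf v=0$, $\mathbf r=(1,10)$, and $\boldsymbol\kappa=(1/20,1)$. The unique optimal strategy is $(B,0)$ for $B<1/18$ and $(0,B)$ for $B>1/18$. Hence no schedule is optimal at all budgets.

## 4 Unconstrained Incremental JAAOP

We first show that the most obvious schedule can perform poorly.

*Example 2.* In a linear instance with $\mathbf v=0$, let $\ell_i(z)=(r_i-z)/\kappa_i$. When the current revenue is $z$, the highest marginal revenue belongs to the product with the largest $\ell_i(z)$.

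Put $\zeta_i=1+(3n)^{i-n}$. For $1\le i\le n$, let $\ell_i$ be the line through $(\zeta_{i-1},2-\frac{i-1}n)$ and $(\zeta_i,2-\frac in)$. Add one more product, whose line passes through $(2,1)$ and $(L,0)$ for a large $L$.

The lines become flatter as $i$ grows. The marginal rule therefore advertises the products in order and leaves product $i$ at revenue $\zeta_i$. Since $r_j<\zeta_{j+1}$ for $j<n$, all earlier products have left the assortment by then. Lemma 1 gives $x_i=\zeta_i/\ell_i(\zeta_i)\ge1/2$.

The rule thus spends some $B\ge n/2$ to reach revenue 2. Spending $B$ on the last product gives a revenue that tends to $B$ as $L\to\infty$.

### 4.1 A Schedule with Revenue Ratio 4/5

Our schedule assigns each product an internal price $p_i$ per unit of preference weight. It advertises the product until the marginal cost of weight reaches $p_i$. The prices are computed from the lowest revenue upward, so that weight on low-revenue products raises the prices of all later products.

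Fix $\alpha=8/7$ and $\sigma=5/4$. Given $\tau>0$ and positive weights $\mathbf u$, set $\lambda_0=\tau$ and $Z_0=C_0=0$. For $i=1,\dots,n$, define
$$p_i=\lambda_{i-1}(r_i-Z_{i-1}),\qquad C_i=C_{i-1}+p_iu_i. \tag{1}$$
Then determine $Z_i\in(Z_{i-1},r_i)$ and $\lambda_i$ from
$$Z_iC_i=Z_{i-1}C_{i-1}+\alpha p_i\int_{Z_{i-1}}^{Z_i}\frac{t\,dt}{r_i-t},\qquad \lambda_i=\frac{p_i}{r_i-Z_i}. \tag{2}$$

Here $Z_i$ acts as a revenue target. At the internal prices, the least cost of reaching a revenue $t\in[Z_{i-1},Z_i]$ is $p_it/(r_i-t)$. Equation (2) keeps the total value $C_i$ equal to $\alpha$ times the average of this least cost over $t\in[0,Z_i]$.

---

**Algorithm 1.** Incremental Advertising for a Saturating Response

**Input:** $\mathbf r$, $\mathbf v$, $\mathbf c$, $g$, and a parameter $\tau>0$
**Output:** advertising strategy $\mathbf x^\tau$

1. Set $\lambda_0=\tau$ and $Z_0=C_0=0$.
2. **for** $i=1,\dots,n$ **do**
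3. &emsp;Set $p_i=\lambda_{i-1}(r_i-Z_{i-1})$.
4. &emsp;Set $x_i^\tau=\arg\max_{x\ge0}\{p_iv_ig(c_ix)-x\}$ and $u_i=v_ig(c_ix_i^\tau)$.
5. &emsp;Compute $C_i$, $Z_i$, and $\lambda_i$ from (1) and (2).
6. **end for**

---

The retailer raises $\tau$ as money arrives. The next lemma ensures that this never asks for money back.

**Lemma 3.** *The recursion (1)–(2) is well defined. Each $p_i$ is continuous, proportional to $\tau$ for fixed weights, and nondecreasing in $u_1,\dots,u_{i-1}$.*

The main step is to bound the total value $C_n$. The right-hand side below is the cost of raising the revenue to $\sigma z$ using product $j$ alone.

**Lemma 4.** *Let $z$ be the optimal unconstrained revenue under the weights $\mathbf u$. For every $j$ with $r_j>\sigma z$,*
$$C_n\le\frac{\sigma z\,p_j}{r_j-\sigma z}.$$

**Theorem 1.** *Under Assumption 1, every unconstrained instance has a schedule with revenue ratio $4/5$. If $g$ is saturating, the outputs of Algorithm 1 form such a schedule.*

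### 4.2 Limits of Incremental Advertising

Even a linear response leaves little room for improvement.

**Theorem 2.** *For every $\rho>(33+\sqrt{193})/56$, there is an unconstrained instance with $g(y)=1+y$ in which no schedule has revenue ratio $\rho$.*

We next ask how much additional money recovers the full revenue. Let $\mathbf x^*(t)$ be an optimal strategy of cost $t$. It suffices to divide each new dollar in the proportions of the currently optimal strategy:
$$\mathbf x(B)=\int_0^B\frac{\mathbf x^*(t)}{t}\,dt. \tag{3}$$

**Theorem 3.** *In every unconstrained instance, schedule (3) has overhead $e$. For every $\gamma<e$, there is an unconstrained instance with $g(y)=1+y$ in which no schedule has overhead $\gamma$.*

## 5 Cardinality-Constrained Incremental JAAOP

Schedule (3) relies on the convexity in Lemma 1. A cardinality constraint removes this property, since partially advertised products cannot all be displayed together. The resulting overhead does not depend on the size of the bound.

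**Theorem 4.** *Fix $K\ge1$. Every instance has a schedule with overhead $4$. For every $\gamma<4$, there is an instance with $g(y)=1+y$ and cardinality bound $K$ in which no schedule has overhead $\gamma$.*

## 6 Conclusion

We have studied advertising that is committed before the final budget is known. Under the MNL model with a concave response and unconstrained assortments, the best revenue guarantee lies between $0.8$ and $0.8374$. The worst-case budget overhead is $e$ without a cardinality constraint and 4 with one. Closing the revenue gap remains open, as does finding the best guarantees for a fixed number of display stages.

## Appendix

## A Sequential Incremental Advertising and Assortment Optimization

We now use the sequential model of [7], in the unconstrained form considered in [12]. The retailer displays disjoint assortments $S_1,\dots,S_m$. A product $i\in S_k$ is purchased with probability
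$$\frac{u_i}{(1+A_{k-1})(1+A_k)},$$
where $A_k$ is the total weight in the first $k$ stages. Let $G_m(\mathbf x)$ be the optimal revenue with $m$ stages. Revenue ratios are defined as before, with $G_m$ in place of $F_K$.

**Theorem A.1.** *Under Assumption 1, every instance has one schedule that has revenue ratio $1$ for all $m\ge n$ and revenue ratio $1/2$ for all $m\ge1$.*

## B Omitted Proofs

**Proof of Lemma 1:** The revenue of $S$ minus $z$ has the sign of $\sum_{i\in S}(r_i-z)u_i-z$. Maximizing over $S$ gives the first claim. The others follow because each $u_i$ is nondecreasing and concave. □

**Proof of Lemma 2:** Schedules are 1-Lipschitz in the norm $|\cdot|$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a schedule. The optimal revenues also converge at each budget, so the inequalities of Definition 1 pass to the limit. □

**Proof of Lemma 3:** Argue by induction on $i$. For $Z\in[Z_{i-1},r_i)$, put $\lambda(Z)=p_i/(r_i-Z)$. Together with the earlier pieces on $[0,Z_{i-1}]$, this defines a continuous increasing function. Put
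$$C(Z)=\frac{\alpha}{Z}\int_0^Z\lambda(t)\,t\,dt=\alpha\lambda Zh.$$
The last equality defines $h$, and $0<h\le1/2$.

Equation (2) says that $C(Z_i)=C_i$. We have $dC/dZ=\alpha\lambda(1-h)>0$, and $C\to\infty$ as $Z\to r_i$. Thus $Z_i$ exists, is unique, and depends continuously on the data. Multiplying $\tau$ by a constant multiplies all $p_i,C_i,\lambda_i$ by that constant.

Parametrize the $i$th piece by $C=C_{i-1}+p_is$, where $0\le s\le u_i$. Since $dZ=p_i\,d\lambda/\lambda^2$,
$$ds=\alpha(1-h)\frac{d\lambda}{\lambda}. \tag{4}$$
Equivalently,
$$\frac{d\lambda}{ds}=\lambda\Big/\Big(\alpha-\frac{C_{i-1}+p_is}{\lambda r_i-p_i}\Big). \tag{5}$$

For $i=1$, equation (2) shows that $Z_1$ increases with $u_1$, and hence so does $\lambda_1$.

For $i\ge2$, the right-hand side of (5) is positive and smooth along solutions, and it increases with $C_{i-1}$ and $p_i$. By the comparison theorem for scalar differential equations, $\lambda_i$ is nondecreasing in $(\lambda_{i-1},C_{i-1},p_i,u_i)$. The identities
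$$C_i=C_{i-1}+p_iu_i,\qquad p_{i+1}=p_i+\lambda_i(r_{i+1}-r_i)$$
complete the induction. □

### Preparation for Lemma 4

A *profile* is a convex piecewise linear function $b$ on $[0,\infty)$ that vanishes on $[0,\tau]$ and is positive afterward. For $\lambda>\tau$, the function $Z=b/\lambda$ is increasing. Define
$$h=\frac1{\lambda Z^2}\int_\tau^\lambda\mu Z(\mu)\,dZ(\mu)=\frac12-\frac1{2\lambda Z^2}\int_0^\lambda Z(\mu)^2\,d\mu,$$
and
$$C=\alpha\lambda Zh,\qquad P=\alpha\int_\tau^\lambda(b'-1)^+(1-h)\frac{d\mu}{\mu},\qquad \Phi=\frac C\lambda-P.$$
Set $\Phi(\tau)=0$.

Differentiation, using $\lambda Z'=b'-Z$, gives
$$(\lambda h)'=\lambda(1-2h)\frac{Z'}{Z}\ge0. \tag{6}$$
Wherever $b'\ge1$, it also gives
$$\Phi'=-\frac{\alpha(Z-1+h)}{\lambda}. \tag{7}$$

The first auxiliary lemma allows us to discard all but one of the products with revenue above 1.

**Lemma B.1.** *Let $\tilde b\le b$ be profiles that agree on $[0,\lambda_*]$, where $\lambda_*\ge\tau$, and have slopes at least $1$ afterward. Then $\Phi_b\le\Phi_{\tilde b}$.*

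*Proof:* Let $b_\theta=(1-\theta)\tilde b+\theta b$ and $\Delta(\nu)=(b(\nu)-\tilde b(\nu))/\nu\ge0$. By (7), for $\lambda>\lambda_*$,
$$\Phi_\theta(\lambda)=\Phi(\lambda_*)-\alpha\int_{\lambda_*}^\lambda\Big(Z_\theta-\frac12\Big)\frac{d\mu}\mu+\frac\alpha2\int_{\lambda_*}^\lambda\frac1{b_\theta(\mu)^2}\int_0^\mu Z_\theta(\nu)^2\,d\nu\,d\mu.$$
The integrands and their $\theta$-derivatives are bounded. This holds even if $\lambda_*=\tau$, because both profiles then grow linearly from $\tau$.

Differentiate in $\theta$ and discard the nonpositive term coming from $b_\theta^{-2}$. We obtain
$$\partial_\theta\Phi_\theta(\lambda)\le-\alpha\int_{\lambda_*}^\lambda\Delta(\nu)\Big[\frac1\nu-Z_\theta(\nu)\int_\nu^\lambda\frac{d\mu}{b_\theta(\mu)^2}\Big]d\nu.$$
Since $b_\theta(\mu)\ge b_\theta(\nu)+\mu-\nu$, the inner integral is at most $1/b_\theta(\nu)=1/(\nu Z_\theta(\nu))$. The bracket is therefore nonnegative. □

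The second lemma controls the value placed on products that have left the assortment.

**Lemma B.2.** *If $b'\le1$ on $[0,\lambda]$, then $Z(\lambda)<1$ and $0\le\Phi(\lambda)\le1/4$. If also $Z(\lambda)\ge9/10$, then $\Phi(\lambda)\le5/28$.*

*Proof:* Here $P=0$, so $\Phi=C/\lambda\ge0$. The function $\mu(1-Z(\mu))=\mu-b(\mu)$ is positive and nondecreasing. Writing $Z=Z(\lambda)$ and $E=1/(1-Z)$, we get
$$\frac{\Phi(\lambda)}\alpha\le\frac{1-Z}Z\int_0^Z\frac{t\,dt}{1-t}=\frac{\ln E}{E-1}-\frac1E.$$
The last expression is at most $c$ exactly when
$$f_c(E):=c(E-1)+1-\frac1E-\ln E\ge0.$$
Note that $f_c(1)=0$ and $f_c'(E)=c-E^{-1}+E^{-2}$.

For $c=7/32$, the function initially increases and tends to infinity. Its only local minimum on $(1,\infty)$ is at $E=(16+4\sqrt2)/7$, where its value exceeds $0.005$.

For $c=5/32$, the function increases on $[10,\infty)$, and $f_c(10)>0.003$. Multiplying these two constants by $\alpha$ proves the lemma. □

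The third lemma is the resulting scalar inequality.

**Lemma B.3.** *Let $r>\sigma$, $d=r-1$, $a\in[0,1]$, and $\beta\in[0,1/4]$. Define*
$$I=\int_a^\sigma\frac{t\,dt}{r-t},\qquad A=\beta-\frac{\beta(\sigma-a)}{\sigma(r-a)}-\frac{\alpha I}5,$$
$$y=\frac{27}{28}-\frac{r-\sigma}{\sigma^2}\Big(\frac{a\beta}{r-a}+\alpha I\Big).$$
*Then $0<y\le27/28$. If $a\le9/10$ or $\beta\le5/28$, then*
$$H:=A+y-\alpha d\ln\Big(1+\frac y{\alpha d}\Big)\le\frac14.$$

*Proof:* The term subtracted in $y$ is at most $\sigma^{-2}(1/4+\alpha\sigma^2/2)=128/175$. This proves the bounds on $y$.

Put $\omega=\partial H/\partial y=y/(y+\alpha d)$. Since $y\le\alpha$, we have $\omega\le1/r$. It follows that
$$\partial_\beta H=\frac{r-\sigma+(\sigma-a)/5}{r-a}-\frac{\omega a(r-\sigma)}{\sigma^2(r-a)}\ge0,$$
$$\partial_aH\ge\frac{\beta(r-\sigma)}{\sigma(r-a)^2}\Big(1-\frac{\omega r}\sigma\Big)\ge0.$$
It therefore suffices to treat $(a,\beta)=(9/10,1/4)$ and $(a,\beta)=(1,5/28)$.

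For $0\le w\le7/2$, we have $w-\ln(1+w)\le w^2/(2+\alpha w)$. Indeed, both sides vanish at zero, and the right side minus the left has derivative
$$\frac{w^2\,[\,4-3\alpha-\alpha(\alpha-1)w\,]}{(2+\alpha w)^2(1+w)}\ge0.$$
Since $y/(\alpha d)<27/8$, we conclude that
$$H\le A+\frac{7y^2}{8(2d+y)}. \tag{8}$$
The last term increases with $y$.

Below, $\delta_a$ denotes the unit mass at $a$, and densities are supported on $[a,\sigma]$. By Jensen's inequality, a measure $\nu$ with mass $M$ and mean $\bar t$ satisfies $\int d\nu/(r-t)\ge M/(r-\bar t)$.

*Case 1: $(a,\beta)=(9/10,1/4)$.* We have
$$A=\frac14-\int\frac{d\nu_1}{r-t},\qquad y=\frac{27}{28}-\frac{16}{25}(r-\sigma)\int\frac{d\nu_2}{r-t},$$
where
$$\nu_1=\tfrac7{100}\delta_a+\tfrac8{35}t\,dt,\qquad \nu_2=\tfrac9{40}\delta_a+\tfrac87t\,dt.$$
Their masses are $0.156$ and $0.655$. Their first moments exceed $0.1562$ and $0.668$, so both means exceed 1. With $s=1/d$, we obtain
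$$A\le\tfrac14-0.156s,\qquad y\le\bar y:=0.55+0.105s.$$
By (8), it suffices to show $7\bar y^2\le1.248(2+s\bar y)$. The right side minus the left equals
$$0.3785-0.1221s+0.053865s^2,$$
which is positive because its discriminant is negative.

*Case 2: $(a,\beta)=(1,5/28)$.* The measure $\nu=\frac5{28}\delta_1+\frac87t\,dt$ has mass $1/2$ and mean $13/12$. We have
$$A=\frac5{28}-\frac15\int\frac{d\nu}{r-t},\qquad y=\frac{27}{28}-\frac{16}{25}(r-\sigma)\int\frac{d\nu}{r-t}.$$
With $s=1/(r-13/12)$, we obtain
$$A\le\tfrac5{28}-\tfrac s{10},\qquad y\le\bar y:=0.65+0.054s,\qquad 2d=\tfrac2s+\tfrac16.$$
By (8), it suffices to show
$$7\bar y^2\le\Big(\frac2s+\frac16+\bar y\Big)\Big(\frac47+\frac{4s}5\Big).$$
The right side minus the left is at least
$$\frac{1.14}{s}-0.9+0.19s\ \ge\ 2\sqrt{0.2166}-0.9>0.\qquad\square$$

**Proof of Lemma 4:** Dividing all revenues by $z$ divides $p_i,C_i,Z_i$ by $z$ and leaves $\lambda_i$ unchanged. We may therefore assume $z=1$.

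Let $b(\lambda)=\lambda r_i-p_i$ on $[\lambda_{i-1},\lambda_i]$, set $b=0$ on $[0,\tau]$, and extend the last piece to infinity. This is a profile, and its functions $Z,h,C$ are those in the proof of Lemma 3. By (4) and Lemma 1,
$$P(\lambda_n)=\sum_i(r_i-1)^+u_i=1.$$
Consequently,
$$C_n=\lambda_n\big(1+\Phi_b(\lambda_n)\big). \tag{9}$$
Write $r=r_j$ and $\lambda^\circ=p_j/(r-\sigma)$. We must prove $C_n\le\sigma\lambda^\circ$.

Let $\lambda_*$ be the point at which the slope of $b$ first exceeds 1. Let $b_1$ agree with $b$ up to $\lambda_*$ and have slope 1 afterward. Lemmas B.1 and B.2 give $\Phi_b\le\Phi_{b_1}\le1/4$. By (9), this settles the case $\lambda_n\le\lambda^\circ$.

Suppose now that $\lambda_n>\lambda^\circ$. The line $r\lambda-p_j$ supports $b$, so Lemma B.1 applies to
$$\tilde b(\lambda)=\max\{b_1(\lambda),\ r\lambda-p_j\}.$$
From here on, all functions refer to $\tilde b$. Rescaling $\tau$, we may assume $\lambda^\circ=1$, so that $p_j=r-\sigma$ and $Z(1)=\sigma$. It suffices to prove
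$$1+\Phi(\lambda)-\sigma/\lambda\le0\qquad(\lambda\ge1). \tag{10}$$

Let $\lambda_c$ be the point at which the line overtakes $b_1$. Put $a=Z(\lambda_c)$ and $\beta=\Phi(\lambda_c)$. By Lemma B.2, the pair $(a,\beta)$ satisfies the hypotheses of Lemma B.3, whose notation we now use.

We have $\lambda_c=(r-\sigma)/(r-a)<1$, $C(\lambda_c)=\beta\lambda_c$, and $P(\lambda_c)=0$. Beyond $\lambda_c$,
$$\lambda=\frac{r-\sigma}{r-Z},\qquad d(ZC)=\alpha\lambda Z\,dZ,\qquad dP=\frac{r-1}{r-\sigma}\,dC.$$
Integrating up to $\lambda=1$ gives
$$\sigma C(1)=a\beta\lambda_c+\alpha(r-\sigma)I,\qquad P(1)=\frac{r-1}{r-\sigma}\big(C(1)-\beta\lambda_c\big).$$
Substitution yields
$$\Phi(1)=A,\qquad \alpha h(1)=\frac{C(1)}\sigma=\frac{27}{28}-y.$$

For $\mu\ge1$, we have $\mu(Z-1)=1/4+d\cdot(\mu-1)$. Also $\mu h(\mu)\ge h(1)$ by (6). Since $\sigma-\alpha/4=27/28$, equation (7) gives
$$\begin{aligned}
1+\Phi(\lambda)-\frac\sigma\lambda
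&=A-\frac14+\int_1^\lambda\frac{\sigma-\alpha\mu(Z-1+h)}{\mu^2}\,d\mu\\
&\le A-\frac14+\int_1^\infty\frac{\big(y-\alpha d\cdot(\mu-1)\big)^+}{\mu^2}\,d\mu\\
&=H-\frac14.
\end{aligned}$$
Lemma B.3 now proves (10). □

**Proof of Theorem 1:** By Lemma 2, we may assume that $g$ is saturating. The maximizer in line 4 of Algorithm 1 is then unique. It is continuous and nondecreasing in $p_i$, and it tends to 0 as $p_i\to0$ and to infinity as $p_i\to\infty$.

By Lemma 3 and induction on $i$, the vector $\mathbf x^\tau$ is continuous and nondecreasing in $\tau$. For $\tau\le1$, each price is at most $\tau$ times its value at $\tau=1$, so $\mathbf x^\tau\to0$ as $\tau\to0$. Since $p_1=\tau r_1$, we also have $|\mathbf x^\tau|\to\infty$ as $\tau\to\infty$. The outputs, indexed by their cost, thus form a schedule.

Fix $\tau$, let $z=F(\mathbf x^\tau)$, and take any $\mathbf x'$ with $|\mathbf x'|\le|\mathbf x^\tau|$. The strategy $\mathbf x^\tau$ maximizes $\sum_ip_iu_i(\mathbf x)-|\mathbf x|$. Hence $\sum_ip_iu_i(\mathbf x')\le C_n$. By Lemma 4,
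$$\sum_j(r_j-\sigma z)^+u_j(\mathbf x')\le\frac{\sigma z}{C_n}\sum_jp_ju_j(\mathbf x')\le\sigma z.$$
Lemma 1 gives $F(\mathbf x')\le\sigma z=\frac54z$. □

**Proof of Theorem 2:** We may assume $\rho\le1$. Put $s=1/\rho$ and $\theta=s/(2-s)$. Then $1\le s<(33-\sqrt{193})/16$, which implies
$$\tfrac32(2-\theta)>4(s-1). \tag{11}$$

Consider a linear instance with $\mathbf v=0$. Products $k=1,\dots,N$ have $r_k=2^k$ and $\kappa_k=6^k$. Product $N+1$ has revenue $L>2^{N+1}$ and $\kappa_{N+1}=4\cdot3^NL$. Suppose that some schedule has revenue ratio $\rho$.

Spending $B_k=\theta6^k$ on product $k$ earns $s2^{k-1}$. The schedule must therefore reach revenue $2^{k-1}$ at budget $B_k$. At this threshold, one dollar contributes the following to the sum in Lemma 1:

- nothing, if spent on a product $i<k$;
- $3^{-k}/2$, if spent on product $k$;
- at most $3^{-k}/4$, if spent on a later product.

Let $X_k=\sum_{i\le k}x_i(B_k)$ and $X_0=0$. Monotonicity gives $x_k(B_k)\le X_k-X_{k-1}$. Thus
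$$X_k-X_{k-1}+\tfrac12(B_k-X_k)\ge6^k,$$
that is, $X_k\ge2X_{k-1}+(2-\theta)6^k$. Iterating gives
$$X_N\ge\tfrac32(2-\theta)(1-3^{-N})\,6^N. \tag{12}$$

Now let $B'=4s\,6^NL/(L-s2^N)$, which exceeds $B_N$. Spending $B'$ on product $N+1$ earns $s2^N$, so the schedule must reach revenue $2^N$ at budget $B'$. Only product $N+1$ contributes at that threshold, and it needs at least $4\cdot6^N$ dollars. Hence
$$X_N\le B'-4\cdot6^N.$$
The right side tends to $4(s-1)6^N$ as $L\to\infty$. For large $N$ and then large $L$, this contradicts (11) and (12). Lemma 2 completes the proof. □

**Proof of Theorem 3:** Choose $\mathbf x^*(t)$ to be the optimal strategy of cost $t$ with the smallest Euclidean norm. The optimal sets are compact and convex and have a closed graph, so this choice is measurable. Formula (3) then defines a schedule. Moreover,
$$\mathbf x(eB)\ge\int_B^{eB}\mathbf x^*(t)\frac{dt}t.$$
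The right side is an average of strategies that each earn at least $\mathrm{OPT}(B)$. By Lemma 1, it earns at least $\mathrm{OPT}(B)$ as well.

For the lower bound, fix $\gamma<e$ and choose $\eta\in(0,1)$ such that
$$\gamma':=\gamma\,\frac{1+\eta}{1-\eta}<e.$$
Put $r_k=1+\eta^{N+1-k}$ for $0\le k\le N$. Consider the linear instance with products $1,\dots,N$, $\mathbf v=0$, and $\kappa_k=k(r_k-1)$.

Product $k$ alone reaches revenue $r_{k-1}$ at cost $kr_{k-1}/(1-\eta)$. A schedule with overhead $\gamma$ therefore reaches this revenue at $\mathbf x^k:=\mathbf x(\gamma'k)$. At this threshold, products $j<k$ contribute nothing, and each product $j\ge k$ contributes at most $x_j^k/j$. Hence
$$\sum_{j\ge k}\frac{x_j^k}{j}\ge1. \tag{13}$$

Following the dual weights in [4], multiply (13) by $1/k$ and sum over $2\le k\le N$. Write $\boldsymbol\Delta^2=\mathbf x^2$ and $\boldsymbol\Delta^i=\mathbf x^i-\mathbf x^{i-1}$ for $i\ge3$. For $j\ge i$, the coefficient of $\Delta_j^i$ is
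$$\frac1j\sum_{k=i}^j\frac1k\le\frac1j\ln\frac j{i-1}\le\frac1{e(i-1)},$$
and for $j<i$ it is zero. Since $|\boldsymbol\Delta^2|=2\gamma'$ and $|\boldsymbol\Delta^i|=\gamma'$ for $i\ge3$, we obtain
$$\sum_{k=2}^N\frac1k\le\frac{\gamma'}e\Big(2+\sum_{k=2}^{N-1}\frac1k\Big).$$
This fails for large $N$. Lemma 2 completes the proof. □

**Proof of Theorem 4:** For each $j\in\mathbb Z$ in increasing order, add an optimal strategy of cost $2^j$. The $j$th strategy is complete when total spending reaches $2^{j+1}$. If $2^{j-1}<B\le2^j$, it is therefore complete at budget $4B$. Since $F_K$ is nondecreasing, the overhead is 4.

For the lower bound, we use Theorem 4(b) of [4]. For every $\gamma'<4$, there is an $N$ for which no set $\mathcal B\subseteq\{1,\dots,N\}$ has the following property: for each $T\in\{1,\dots,N\}$, the element $T^+=\min\{j\in\mathcal B:j\ge T\}$ exists and
$$\sum_{j\in\mathcal B,\ j\le T^+}j\le\gamma'T.$$

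Fix $\gamma<4$ and choose $\eta\in(0,1)$ such that
$$\gamma':=\gamma\,\frac{1+2K\eta}{1-\eta}<4.$$
Take the corresponding $N$. Use the products from the preceding proof, now with $\kappa_k=Kk(r_k-1)$. Add $K-1$ products with revenue $2/\eta$, initial weight $\eta/(2K)$, and $\kappa=\infty$. At thresholds in $[1,2]$, each added product contributes between $(1-\eta)/K$ and $1/K$ to the sum in Lemma 1.

Together with the added products, product $k$ reaches revenue $r_{k-1}$ at cost at most $k(1+2K\eta)/(1-\eta)$. A schedule with overhead $\gamma$ must therefore reach this revenue at budget $\gamma'k$. Because $r_{k-1}>1$, one of its at most $K$ displayed products contributes more than $1/K$. This must be a product $j\ge k$ with $x_j(\gamma'k)\ge j$.

Let $\mathcal B=\{j\le N:x_j(\gamma'j)\ge j\}$. At budget $\gamma'T$, each $j\in\mathcal B$ with $j<T$ has received at least $j$ dollars. In addition, some $j\ge T$ has received at least $j$ dollars. By monotonicity, this $j$ belongs to $\mathcal B$, so $j\ge T^+$. Thus $\mathcal B$ has the forbidden property. Lemma 2 completes the proof. □

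**Proof of Theorem A.1:** Let $U(t)=\sum_{i:r_i>t}u_i$. Consider the probability of purchasing a product with revenue above $t$. Deleting all other products from the denominators can only increase it, and the resulting sum telescopes to at most $U(t)/(1+U(t))$. Displaying single products in decreasing order of revenue attains this bound for all $t$.

With $r_0=0$ and $U_i=\sum_{j\ge i}u_j$, we therefore have, for $m\ge n$,
$$G_m=G:=\int_0^\infty\frac{U(t)}{1+U(t)}\,dt=\sum_{i=1}^n(r_i-r_{i-1})\frac{U_i}{1+U_i}.$$
This is the clairvoyant revenue of [6].

By Lemma 2, it suffices to find an optimal schedule for $G$ when $g$ is saturating and the revenues are distinct. For $\tau>0$, let $\mathbf x^\tau$ be the unique maximizer of the strictly concave function $\tau G(\mathbf x)-|\mathbf x|$. It is continuous in $\tau$ and optimal for its own cost. The optimality conditions say that $x_i^\tau$ maximizes $p_iv_ig(c_ix)-x$, where
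$$p_i=\sum_{j\le i}(r_j-r_{j-1})s_j,\qquad s_j=\frac\tau{(1+U_j)^2}.$$
In particular, $x_i^\tau$ is a nondecreasing function of $p_i$.

The cost $|\mathbf x^\tau|$ is at most $\tau r_n$, so it tends to 0 as $\tau\to0$. It tends to infinity as $\tau\to\infty$, because otherwise $p_1$, and hence $x_1^\tau$, would be unbounded while the cost stayed bounded.

It remains to prove monotonicity. Let $\tau'>\tau$, use primes for the corresponding quantities, and put $\theta=\sqrt{\tau'/\tau}>1$. Suppose that $\min_i(p_i'-p_i)$ is negative and is attained at $i$. Then $s_i'\le s_i$ and $s_{i+1}'\ge s_{i+1}$. For $i=n$, the second inequality holds with $U_{n+1}=U'_{n+1}=0$. Therefore
$$1+U_i'\ge\theta(1+U_i),\qquad 1+U_{i+1}'\le\theta(1+U_{i+1}).$$
Subtracting gives $u_i'\ge\theta u_i>u_i$, which contradicts $p_i'<p_i$. Hence the strategies $\mathbf x^\tau$ form a schedule that is optimal for $G$ at every budget.

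Finally, put $z=F(\mathbf x)$. Lemma 1 gives the known bound [6, 7]
$$G\le z+\int_z^\infty U(t)\,dt=2F.$$
Since $F\le G_m\le G$ for every $m$, the same schedule has revenue ratio $1/2$ for every $m$. □

## References

1. Berbeglia, G., Flores, A., Gallego, G.: The refined assortment optimization problem. arXiv:2102.03043 (2021)
2. Bernstein, A., Disser, Y., Groß, M., Himburg, S.: General bounds for incremental maximization. Math. Program. **191**, 953–979 (2022)
3. Bienkowski, M., Blikstad, J., Byrka, J., Costa, M., Disser, Y., Lutz, A.: Incremental submodular maximization: better than greedy. arXiv:2606.28558 (2026)
4. Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Oblivious medians via online bidding. arXiv:cs/0504103 (2005)
5. Disser, Y., Klimm, M., Schewior, K., Weckbecker, D.: Incremental maximization via continuization. arXiv:2305.01310 (2023)
6. Gallego, G., Berbeglia, G.: Bounds, heuristics, and prophet inequalities for assortment optimization. arXiv:2109.14861 (2022)
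7. Gao, P., et al.: Assortment optimization and pricing under the multinomial logit model with impatient customers: sequential recommendation and selection. Oper. Res. **69**(5), 1509–1532 (2021)
8. Lotker, Z., Patt-Shamir, B., Rawitz, D.: Rent, lease or buy: randomized algorithms for multislope ski rental. arXiv:0802.2832 (2008)
9. Joint assortment optimization and discrete marketing mix allocation. Manuf. Serv. Oper. Manage. https://doi.org/10.1287/msom.2024.1406
10. Rusmevichientong, P., Topaloglu, H.: Robust assortment optimization in revenue management under the multinomial logit choice model. Oper. Res. **60**(4), 865–882 (2012)
11. Talluri, K., van Ryzin, G.: Revenue management under a general discrete choice model of consumer behavior. Manage. Sci. **50**(1), 15–33 (2004)
12. Wang, C., Wang, Y., Tang, S.: When advertising meets assortment planning: joint advertising and assortment optimization under multinomial logit model. In: COCOA 2023. LNCS, vol. 14462, pp. 16–42. Springer (2024)
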